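# NEAR-OPTIMAL DYNAMIC SHORTEST PATHS IN ACYCLIC NETWORKS WITH ARBITRARILY LARGE MARKOVIAN ENVIRONMENTS

Claude

*Autonomous unpublished manuscript*

Psaraftis and Tsitsiklis showed that an optimal routing and waiting policy for an acyclic network with $n$ nodes, each having a $K$-state Markovian environment, can be found in $O(n^2K+nK^3)$ operations. We remove the dependence on $K$, at the price of a prescribed error. Suppose that arc costs lie in $[0,F]$, waiting costs $C>0$ per transition, and the environments can be simulated. With probability $1-\rho$, our randomized procedure finds a policy that loses at most $\varepsilon F$ per arc, using $O(n^2(1+F/C)\varepsilon^{-\lambda}\log(n/\rho))$ expected operations. Here $\lambda$ is an absolute, though very large, constant. The main step is a simulation algorithm for optimal stopping with bounded rewards whose work is linear in the horizon and polynomial in the reciprocal of the additive error. We also obtain additive approximation schemes, polynomial in $n$, $K$, $F/C$ and $1/\varepsilon$, for partially observed environments and, in networks without shortcut arcs, for look-ahead to all adjacent nodes.

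---

A vehicle must travel from node 1 to node $n$ of a directed acyclic graph with arc set $A$. Each node $i$ has an environment, which evolves as a Markov chain and is observed while the vehicle is at $i$. In environment state $x$, the vehicle may take an arc $(i,j)$ at cost $f_{ij}(x)$, or pay $C$ and wait for one transition. The goal is to minimize expected total cost.

Psaraftis and Tsitsiklis (1993) introduced this problem and solved it in $O(n^2K+nK^3)$ operations when each environment has $K$ states. They also identified the main limitation of their result. Once the vehicle observes several variables at a time, such as the conditions at all adjacent nodes, the number of states becomes exponential. We show that, for near-optimal routing with bounded costs, the number of states at a node does not matter.

Our assumptions are as follows.

1. Arcs lead from lower to higher node numbers, and each node $i<n$ has a nonempty set $J(i)$ of successors.

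2. The environments are independent, with finite or countable state spaces. The state found on arrival at $i$ has a fixed distribution $\Pi^i$. In the original model this is the steady-state distribution.

3. We have $0\le f_{ij}(x)\le F$ for a known $F>0$, and $C>0$.

4. Transition matrices need not be known. We can sample from $\Pi^i$, sample a successor of any state already generated, and evaluate $f_{ij}$ at such a state. Each of these counts as one operation. So does an arithmetic operation, a comparison, rounding down, copying a state, or drawing a uniform random number.

Exact methods have become faster since 1993. Gast, Gaujal and Khun (2023) solve the closely related Gittins index problem in $O(K^{2.5286})$ operations, and Graur, Sidford and Tu (2026) give recent bounds for discounted Markov decision problems. These methods enumerate the states. Regression methods, such as that of Tsitsiklis and Van Roy (1999), avoid enumeration, but their accuracy depends on a choice of basis functions.

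The relevant comparison is with methods that guarantee error $\varepsilon$ for an arbitrary simulated chain over $T$ periods. The random trees of Broadie and Glasserman (1997) and Kearns, Mansour and Ng (2002) take time exponential in $T$. The multilevel estimator of Zhou et al. (2023) is efficient for a fixed number of periods, and the method of Beck et al. (2023) is polynomial in $1/\varepsilon$ for a fixed discount factor. The closest result is that of Goldberg and Chen (2018), who solve optimal stopping with bounded payoffs in $\exp(O(\varepsilon^{-2}))\,T^{O(1/\varepsilon)}$ operations. Theorem 1 reduces this to $O(T\varepsilon^{-\lambda})$. To our knowledge, it is the first bound for general optimal stopping by simulation that is polynomial in both $T$ and $1/\varepsilon$.

Several of our tools are borrowed. Improving a stopping rule by nested simulation appears in Kolodko and Schoenmakers (2006), and in multilevel form in Belomestny, Ladkau and Schoenmakers (2015). The martingale associated with a stopping rule is used by Andersen and Broadie (2004). Calling coarse approximations often and fine ones rarely is the principle of multilevel Monte Carlo (Giles 2008), and our final recurrence resembles that of multilevel Picard iteration (E et al. 2019). One counting argument is a last-exit decomposition (see Chung 1973). What we add is a way to discard almost all opportunities to stop, so that halving the error multiplies the work by only a constant.

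The result is a statement about complexity. It gives up exactness, it depends on $F/C$, and its exponent is far too large for practical use.

Section 1 treats the waiting decision at one node. Section 2 treats the network, first in the original model and then with other information structures. Section 3 lists the questions that remain.

## 1. POLICY AT AN INDIVIDUAL NODE

We begin with a finite-horizon reward problem and restore the waiting cost in Section 1.5. Let $X_0,X_1,\dots$ be a Markov chain on a countable set, and write $(Ph)(x)=E_xh(X_1)$. From every state, the chain reaches an absorbing state $\partial$ within $T\ge1$ steps. Stopping at $x$ earns $Z(x)\in[0,1]$, with $Z(\partial)=0$. The optimal expected reward $V$ satisfies
$$V=\max(Z,PV),\qquad V(\partial)=0.$$
We write $u^+=\max(u,0)$ and $u^-=\max(-u,0)$. All constants hidden by $O(\cdot)$ are absolute.

### 1.1. Tests and Levels

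A *test* is a randomized procedure that receives a state and returns 1, in which case it *marks* the state, or 0. For a test $a$, let $a(x)$ be the probability that it marks $x$, and let $\operatorname{cost}(a)(x)\ge1$ be its expected number of operations. Every test marks $\partial$, and every estimator below returns 0 at $\partial$.

Each call to a procedure uses fresh randomness. In particular, the simulations inside a call are independent of the future of the main path. A stopping time may depend on all states and outputs so far, and never exceeds the time at which $\partial$ is reached.

If $u_t$ is the output of a call at $X_t$, with mean $\varphi(X_t)$, then
$$E\sum_{t\le\sigma}u_t=E\sum_{t\le\sigma}\varphi(X_t)$$
for every stopping time $\sigma$, because the event $\{t\le\sigma\}$ is decided before the call. We use this fact without further comment.

A test has two uses. First, it defines a policy: stop at the first marked time $\tau_a\ge0$. Put
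$$W_a(x)=E_xZ(X_{\tau_a}),\qquad Q_a=PW_a,\qquad y_a=Z-Q_a.$$
Then $W_a=Q_a+ay_a$ and $(1-a)y_a=Z-W_a$. If $\xi_t$ is the output of $a$ at time $t$, it follows that
$$Q_a(X_t)+\sum_{s\le t}\xi_s\,y_a(X_s)\tag{1}$$
is a martingale with mean $W_a(x)$. Also, $E_x\sum_{t\le\tau_a}a(X_t)=1$.

Second, a test $b$ can specify the times at which stopping is permitted. Define $U_b(\partial)=0$ and
$$U_b=R_b+bz_b^+,\qquad R_b=PU_b,\qquad z_b=Z-R_b.$$
If $\beta_t$ is the output of $b$, then $R_b(X_t)+\sum_{s\le t}\beta_sz_b^+(X_s)$ is a martingale with mean $U_b(x)$. Hence every stopping time with $\beta_\sigma=1$ satisfies
$$U_b(x)-E_xZ(X_\sigma)=E_x\Big[\sum_{t<\sigma}\beta_tz_b^+(X_t)+z_b^-(X_\sigma)\Big].\tag{2}$$
Thus $U_b$ is the best reward obtainable at marked times, and it is attained at the first marked time with $z_b\ge0$. We have $W_b\le U_b\le V$. By backward induction, $b\le c$ pointwise implies $U_b\le U_c$.

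We measure work only along trajectories that give away little value. For a function $\varphi\ge0$ and $\delta>0$, define
$$\|\varphi\|_\delta=\sup\Big\{E_x\sum_{t\le\sigma}\varphi(X_t)\;:\;V(x)-E_xV(X_\sigma)\le\delta\Big\},$$
where the supremum is over states $x$ and stopping times $\sigma$. This quantity is subadditive in $\varphi$, and nondecreasing in $\varphi$ and in $\delta$. Also put
$$[\varphi]_a=\sup_xE_x\sum_{t\le\tau_a}\varphi(X_t).$$

**Lemma 1**

a. *For $\theta\ge1$, $\|\varphi\|_{\theta\delta}\le\theta\|\varphi\|_\delta$.*

b. *If $V-W_a\le\delta$, then $[\varphi]_a\le\|\varphi\|_\delta$.*

c. *For every test $a$, $\|\varphi\|_\delta\le(1+\|a\|_\delta)[\varphi]_a$.*

**Proof.** For part a, replace a stopping time $\sigma$ by one that equals $\sigma$ with probability $1/\theta$ and 0 otherwise. Part b follows from $V\ge Z$.

For part c, assume $[\varphi]_a<\infty$ and let $h(x)=E_x\sum_{t\le\tau_a}\varphi(X_t)$. Then $\varphi=h-Ph+aPh$. The expected sum of $h-Ph$ over $t\le\sigma$ equals $h(x)-E_xPh(X_\sigma)\le[\varphi]_a$. The remaining term satisfies $aPh\le a[\varphi]_a$. ∎

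Let $\delta_k=2^{-k}$. A *level $k$ with work $w_k$* consists of a test $a_k$ and an estimator $\hat Q_k$ with the following properties. We abbreviate $W_{a_k},Q_{a_k},y_{a_k}$ to $W_k,Q_k,y_k$.

- **(L1)** $V-W_k\le\delta_k$.
- **(L2)** $\|a_k\|_{\delta_k}\le8$.
- **(L3)** $(1-a_k)(y_k^+)^2\le16\delta_k^2$ at every state, and $\|a_k(y_k^-)^2\|_{\delta_k}\le\delta_k^2$.
- **(L4)** At every state $x$, $\hat Q_k(x)$ has mean $Q_k(x)$ and variance at most $\delta_k^2$.
- **(L5)** $\|\operatorname{cost}(a_k)\|_{\delta_k}\le w_k$, and each call to $\hat Q_k$ takes at most $w_k$ expected operations.

Property (L2) says that no nearly optimal policy passes many marks of $a_k$. Property (L3) limits the large mistakes of the test.

For level 0, let $a_0$ mark only $\partial$, and let $\hat Q_0=0$. All five properties hold with $w_0=O(T)$, and we take $w_0\ge T$. The next three subsections build level $k$ from the earlier levels.

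### 1.2. Thinning (THIN)

Fix a level $j$, and drop its index from $a,Q,y,\delta,w$. Let $b$ be a test with $\|b\|_\delta\le N$, where $N$ is a positive integer, and let $m$ be a positive integer. We construct a test $b'$ whose number of marks is bounded independently of $N$. It keeps a mark of $b$ when simulation suggests that an equally good opportunity may not occur before the next mark of $a$.

To *grade* a state $x$, run $b$. If it returns 0, the grade is 0. Otherwise, let $\hat y$ be $Z(x)$ minus the average of $(N+1)m^2$ calls to $\hat Q_j(x)$, and let the grade be $\lfloor m\hat y/\delta\rfloor^+$. By (L4),
$$E(\hat y-y(x))^2\le\frac{\delta^2}{(N+1)m^2}.\tag{3}$$

A *trial* from $x$ with threshold $g$ simulates the chain onward from $x$. At each new state it first runs $a$, and *fails* if the state is marked. Otherwise it grades the state, and *succeeds* if the grade is at least $g$. It continues until it fails or succeeds. The failure probability $p(x,g)$ is nondecreasing in $g$.

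At a state $x$, the test $b'=\mathbf{THIN}(b,j,m)$ does the following.

*STEP 1.* **(Inspect)** Run $a$ at $x$. Grade $x$, obtaining $g$.

*STEP 2.* **(Easy cases)** If $a$ marked $x$, return 1. Otherwise, if $g=0$, return 0.

*STEP 3.* **(Look ahead)** Run $m$ trials from $x$ with threshold $g$. Return 1 if at least one fails, and 0 otherwise.

**Lemma 2**

a. $\|b'\|_\delta\le54m^2$.

b. $U_b-U_{b'}\le4\delta/m$.

c. $\|\operatorname{cost}(b')\|_\delta=O\big(N^3m^3(\|\operatorname{cost}(b)\|_\delta+w)\big)$.

d. *If $j=0$ and $b$ is the trivial test that marks every state, then $b'$ can be implemented with $\|\operatorname{cost}(b')\|_\delta=O(m^2T)$.*

**Proof.** *Part a.* Let $r(x)$ be the mean of $1_{\{g\ge1\}}p(x,g)$ over the grade $g$ of $x$. By the union bound,
$$b'\le a+m(1-a)r.$$
Run $a$ along a path and grade every state, obtaining grades $g_t$. Call $t<\tau_a$ a *record* if $g_t\ge1$ and $g_s<g_t$ for all $t<s<\tau_a$. The path after time $t$ is distributed as a trial. The expected number of records is therefore
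$$E\sum_{t<\tau_a}r(X_t)=E\sum_{t\le\tau_a}\big((1-a)r\big)(X_t).$$

Records have distinct grades, so at most $3m$ of them have grade at most $3m$. A larger grade requires either $y>2\delta$ or $\hat y-y>\delta$.

In the first case, $(1-a)y\le\delta$ gives $1-a\le a$. The expected number of such times $t<\tau_a$ is then at most $E\sum_{t\le\tau_a}a(X_t)=1$. In the second case, $[b]_a\le N$, (3) and Chebyshev's inequality bound the expected number by 1.

Thus $[b']_a\le1+m(3m+2)\le6m^2$. Lemma 1c and (L2) give the claim.

*Part b.* Run $b'$ along a path. Let $\xi_t$, $\beta_t$ and $g_t$ be the outputs of $a$, of $b$ and of the grading in Step 1. When $\beta_t=1$, let $e_t=\hat y_t-y(X_t)$. Let $\sigma$ be the first time with $\beta_t=1$ and $z_b(X_t)\ge0$, which attains $U_b$. Let $\tau$ be the first time $t\ge\sigma$ with $\xi_t=1$.

If $g_\sigma\ge1$, call the times $t\in[\sigma,\tau)$ with $g_t\ge g_\sigma$ *substitutes*. If $g_\sigma=0$, there are no substitutes. Let $\sigma'$ be the first substitute marked by $b'$, or $\tau$ if there is none. This is a stopping time marked by $b'$, so $EZ(X_{\sigma'})\le U_{b'}(x)$.

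No time in $[\sigma,\sigma')$ has $\xi_t=1$. Applying (1) at $\sigma$ and $\sigma'$ gives
$$E[Z(X_\sigma)-Z(X_{\sigma'})]=EL,\qquad L=(1-\xi_\sigma)y(X_\sigma)-(1-\xi_{\sigma'})y(X_{\sigma'}).$$

Say that a *miss* occurs if $\xi_\sigma=0$, $g_\sigma\ge1$, and no substitute is marked. Let $e^*$ be the largest $|e_t|$ over $t\in[\sigma,\tau]$ with $\beta_t=1$. Without a miss there are three cases:

- If $\xi_\sigma=1$, then $L=0$.
- If $\xi_\sigma=0$ and $g_\sigma=0$, then $L=y(X_\sigma)\le\delta/m+e^*$.
- If $\sigma'$ is a substitute, then $\hat y_{\sigma'}\ge\hat y_\sigma-\delta/m$, so $L\le\delta/m+2e^*$.

Consequently,
$$L\le\delta/m+2e^*+1_{\rm miss}\,y^+(X_\sigma).\tag{4}$$
The time $\sigma$ depends only on the states and the outputs $\beta_t$. The expected number of $b$-marks in $[\sigma,\tau]$ is at most $1+[b]_a\le1+N$. Summing (3) over these marks gives $E(e^*)^2\le\delta^2/m^2$.

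To bound the probability of a miss, suppose that a substitute $t$ has been reached and no earlier substitute was marked. Condition on the history just before the trials at $t$, and let $p=p(X_t,g_t)$. Time $t$ is marked with probability $1-(1-p)^m$. Independently, it is the last substitute with probability $p(X_t,g_\sigma)\le p$. So the probability that it is both unmarked and last is at most
$$p(1-p)^m\le\frac{1-(1-p)^m}{m}.$$
Sum over $t$. The events that $t$ is the first marked substitute are disjoint. Hence a miss has probability at most $1/m$, conditionally on the history just before the trials at $\sigma$.

Given $X_\sigma$, we have $\xi_\sigma=0$ with probability $1-a(X_\sigma)$. The last term of (4) therefore has mean at most
$$\frac1m\,E\big[((1-a)y^+)(X_\sigma)\big]\le\frac\delta m.$$
Altogether, $EL\le4\delta/m$.

*Part c.* Let $\mu=\|\operatorname{cost}(b)\|_\delta$. The cost of Step 1 has norm $O(\mu+N^2m^2w)$. By Lemma 1b, the same expression bounds the expected cost of a trial from any state. Step 3 is reached with probability at most $b(x)$, so its cost has norm $O(Nm(\mu+N^2m^2w))$.

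*Part d.* Here $\hat y=Z$, no averaging is needed, and grades are at most $m$. On a path, attach to each time of positive grade the interval from that time to the next time of at least that grade, or to absorption. Intervals attached to the same grade do not overlap, so all the intervals have total length at most $mT$. The conditional mean of each length is the expected length of a trial. With $m$ trials per state, the expected work along the whole path is $O(m^2T)$. ∎

### 1.3. Repeated Thinning (CASCADE)

To build level $k\ge1$, we need a test with a constant number of marks that loses only a fraction of $\delta_k$. Thinning all $T$ periods directly with level $k-1$ would multiply the work by a power of $T$ at each level. Thinning successively with levels $0,1,\dots,k-1$ would give a bound of $2^{O(k^2)}T$. We instead use levels whose distances from $k$ decrease geometrically.

*STEP 1.* **(Choose parameters)** Let $I=\lceil\log_2k\rceil$. For $0\le i\le I$, put
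$$d_i=\min(2^i,k),\qquad j_i=k-d_i,\qquad m_i=2^{d_i+i+5}.$$

*STEP 2.* **(Initialize)** Let $b_{I+1}$ mark every state.

*STEP 3.* **(Thin)** For $i=I,\dots,0$, define $b_i=\mathbf{THIN}(b_{i+1},j_i,m_i)$. Use $N=T+1$ if $i=I$, and $N=54m_{i+1}^2$ otherwise.

**Lem 3.** *There is an absolute constant $G\ge1$ such that*
$$V-U_{b_0}\le\delta_k/4,\qquad \|b_0\|_{\delta_{k-1}}\le54\cdot64^2,\qquad \|\operatorname{cost}(b_0)\|_{\delta_{k-1}}\le\sum_{d=1}^kG^{4d}w_{k-d}.$$

**Proof.** We have $0=j_I<\dots<j_0=k-1$. A norm bound obtained at one stage therefore remains valid at the next. In particular, the values of $N$ are admissible by Lemma 2a. The second claim follows because $m_0=64$.

Since $U_{b_{I+1}}=V$, Lemma 2b bounds the total loss by
$$\sum_i4\delta_{j_i}/m_i=\delta_k\sum_i2^{-i-3}\le\delta_k/4.$$

Let $\mu_i=\|\operatorname{cost}(b_i)\|_{\delta_{j_i}}$. Since $m_i=2^{O(2^i)}$, parts c and d of Lemma 2 give, for an absolute constant $G$,
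$$\mu_I\le G^{2^I}w_0,\qquad \mu_i\le G^{2^i}(\mu_{i+1}+w_{j_i})\quad(i<I).$$
When these inequalities are expanded, the coefficient of $w_{j_i}$ in the bound on $\mu_0$ is
$$G^{1+2+\dots+2^i}\le G^{4d_i}.$$
The $d_i$ are distinct, which proves the last claim. ∎

### 1.4. Refinement (REFINE)

We now construct level $k$. Throughout this subsection, $a,W,Q,y,\delta,w$ refer to level $k-1$, so that $\delta_k=\delta/2$. Put
$$N=2^{18},\qquad \eta=\frac1{4N},\qquad \mu=w+\|\operatorname{cost}(b_0)\|_\delta.$$

The *candidate test* $c$ runs $b_0$ once and $a$ twice, independently, and marks the state if any of the three does. Denote its output by $\gamma$, and the output of its first call to $a$ by $\xi$. Thus $\xi\le\gamma$. Lemma 3 and (L2) give
$$\|c\|_\delta\le N,\qquad \|\operatorname{cost}(c)\|_\delta=O(\mu),\qquad V-U_c\le\delta/8,\qquad 1-c\le(1-a)^2.\tag{5}$$

Write $z=z_c$ and $D=R_c-Q$. Since $W\le U_c\le V\le W+\delta$,
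$$z=y-D,\qquad 0\le D\le\delta.\tag{6}$$

We also use the random variable
$$\chi=y^+-\xi y=(1-\xi)y^++\xi y^-.$$
The event $\{\gamma=1,\xi=0\}$ has probability at most $(1-a)c$. By (L3), the mean of $\gamma\chi^2$ at a given state is at most $16\delta^2c+a(y^-)^2$. As a function of the state, this mean satisfies
$$\|E[\gamma\chi^2]\|_\delta\le17N\delta^2.\tag{7}$$

Because only a constant number of candidates matter, a random tree of constant depth can estimate $z$.

**Lemma 4.** *There is an estimator $\hat z$ that takes $O(\mu)$ expected operations at every state $x$ and satisfies $E(\hat z(x)-z(x))^2\le\eta^2\delta^2$.*

**Proof.** From $x$, simulate until the first candidate at a time $t\ge1$. Let $X'$ be its state and $\xi'$ its value of $\xi$. This candidate comes no later than the first $t\ge1$ with $\xi_t=1$. By Lemma 1b, (5) and (7), generating it takes $O(\mu)$ expected operations, and its value $\chi'$ of $\chi$ satisfies $E(\chi')^2\le17N\delta^2$.

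The two martingales of Section 1.1 give
$$R_c(x)=E\max(Z(X'),R_c(X')),\qquad Q(x)=E[Q(X')+\xi'y(X')].$$
Therefore $D=\Phi D$, where
$$(\Phi h)(x)=E\big[\max(y(X'),h(X'))-\xi'y(X')\big].\tag{8}$$

Let $D_0=0$ and $D_{\ell+1}=\Phi D_\ell$. The map $\Phi$ is monotone and $\Phi0=E\chi'\ge0$, so $0\le D_\ell\le D$. Moreover,
$$(D-D_{\ell+1})(x)\le E\big[1_{\{z(X')<0\}}(D-D_\ell)(X')\big].$$
It follows that $D-D_\ell$ is at most $\delta$ times the probability that the first $\ell$ candidates all have $z<0$.

Stopping at the first candidate with $z\ge0$ attains $U_c\ge V-\delta$. By (5), the expected number of candidates up to that time is at most $N$. Markov's inequality gives
$$0\le D-D_\ell\le N\delta/\ell.\tag{9}$$

Fix an integer $s$. Let $\hat y$ denote $Z$ minus the average of $s$ calls to $\hat Q_{k-1}$. Put $\hat D_0=0$, and let $\hat D_{\ell+1}(x)$ be the average of $s$ independent samples of
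$$\max(\hat y(X'),\hat D_\ell(X'))-\xi'\hat y(X').$$
Let $\epsilon_\ell$ be the supremum over states of the root mean square of $\hat D_\ell-D_\ell$.

For $h=D_\ell$, the variable inside the expectation in (8) lies in $[\chi',\chi'+\delta]$. Averaging $s$ exact samples therefore has root mean square error at most $(\sqrt{17N}+1)\delta/\sqrt s$. Substituting the estimates adds at most $\epsilon_\ell+2\delta/\sqrt s$. By induction,
$$\epsilon_\ell\le\ell(\sqrt{17N}+3)\delta/\sqrt s.$$

Take $\ell=2N/\eta$, and choose $s$ so that
$$\frac{\ell(\sqrt{17N}+3)+1}{\sqrt s}\le\frac\eta2.$$
By (6) and (9), the estimator $\hat z=\hat y-\hat D_\ell$ has the required accuracy. Both $\ell$ and $s$ are absolute constants, so its expected cost is $O(\mu)$. ∎

At a state $x\ne\partial$, the new test $a_k$ works as follows.

*STEP 1.* **(Screen)** Run $c$. If $\gamma=0$, return 0.

*STEP 2.* **(Estimate)** Compute $\hat z(x)$.

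*STEP 3.* **(Randomize)** Return 1 with probability $\psi=\min(1,8\hat z^+/\delta)$, and 0 otherwise.

To estimate $Q_k(x)$, simulate $X_1,X_2,\dots$ from $x$, running $a_k$ until its first mark at a time $\tau\ge1$. Let $\alpha_t$ be its output, and let $\xi_t$ be the value of $\xi$ inside that call. Form
$$\hat Q_{k-1}(x)+\sum_{t=1}^\tau u_t,\qquad u_t=(\alpha_t-\xi_t)\big(Z(X_t)-\hat Q_{k-1}(X_t)\big).\tag{10}$$
The calls to $\hat Q_{k-1}$ are fresh, and those in the sum are made only when $\alpha_t\ne\xi_t$. Let $\hat Q_k(x)$ be the average of a sufficiently large, absolute number of independent copies of (10).

**Lemma 5.** *The pair $(a_k,\hat Q_k)$ is a level $k$ with work $O(\mu)$.*

**Proof.** Put $q(x)=E\psi$ for $x\ne\partial$, and $q(\partial)=1$, so that $a_k=cq$. Write $e=\hat z-z$.

*Property (L1).* We have $(1-\psi)\hat z^+\le\delta\psi/8$, and $\psi>0$ implies $z^-\le|e|$. At most one of $z^+$ and $z^-$ is nonzero. Taking expectations gives
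$$(1-q)z^++qz^-\le\delta q/8+\eta\delta.$$
Apply (2) to the test $c$ and the time $\tau_{a_k}$:
$$
\begin{aligned}
U_c(x)-W_k(x)&=E_x\sum_{t\le\tau_{a_k}}\big(c\,[(1-q)z^++qz^-]\big)(X_t)\\
&\le\frac\delta8+\eta\delta\,E_x\sum_{t\le\tau_{a_k}}c(X_t).
\end{aligned}
$$
Let $r=V(x)-W_k(x)$. Since $V(x)-E_xV(X_{\tau_{a_k}})\le r$, Lemma 1a bounds the last expectation by $N\max(1,r/\delta)$. Together with (5), this yields
$$r\le\delta/4+\max(\delta,r)/4.$$
This inequality excludes $r>\delta$, and then gives $r\le\delta/2=\delta_k$.

*Property (L2).* Away from $\partial$,
$$a_k\le\frac8\delta\,c(z^++\eta\delta)=\frac8\delta(U_c-PU_c)+8\eta c.$$
If $V(x)-E_xV(X_\sigma)\le\delta/2$, then (5) gives
$$E_x\sum_{t<\sigma}(U_c-PU_c)(X_t)=U_c(x)-E_xU_c(X_\sigma)\le5\delta/8.$$
Allowing 1 for the term $t=\sigma$, we obtain $\|a_k\|_{\delta_k}\le1+5+8\eta N=8$.

*Property (L3).* Since $0\le U_c-W_k\le\delta/2$, we have
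$$z\le y_k\le z+\delta/2\le y+\delta/2.$$
Hence $a_k(y_k^-)^2\le cq(z^-)^2\le c\eta^2\delta^2$. The norm of the last function is at most $N\eta^2\delta^2\le\delta_k^2$.

For the positive part, (5) gives $1-a_k\le(1-a)^2+(1-q)$. Because $(1-a)y^+\le\delta$,
$$(1-a)^2(y_k^+)^2\le(3\delta/2)^2.$$
If $\psi<1$, then $\hat z<\delta/8$, so $y_k^+\le5\delta/8+|e|$. Therefore
$$(1-q)(y_k^+)^2\le E(5\delta/8+|e|)^2\le\delta^2.$$
The two bounds add up to $13\delta_k^2$.

*Property (L4).* By (1), started at time 1,
$$Q(x)=E\Big[Q(X_\tau)+\sum_{t=1}^\tau\xi_ty(X_t)\Big].$$
Also, $\sum_{t=1}^\tau\alpha_ty(X_t)=Z(X_\tau)-Q(X_\tau)$. The calls to $\hat Q_{k-1}$ are unbiased, so (10) has mean $EZ(X_\tau)=Q_k(x)$.

For the variance, consider one term $u$ of the sum. It vanishes at $\partial$ and whenever $\gamma=0$. In the remaining case, use
$$|\alpha-\xi|\,|y|\le\chi+\alpha y^-+(1-\alpha)y^+.$$
By (6), $\alpha=1$ implies $y^-\le|e|$, and $\alpha=0$ implies $y^+\le9\delta/8+|e|$. The last two terms together thus have root mean square at most $2\delta$. Including the error of $\hat Q_{k-1}$, we get at each state
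$$Eu^2\le3\big(E[\gamma\chi^2]+4\delta^2c+\delta^2c\big).$$
Now (5), (7) and the inequality $|u|\le(\delta\gamma+u^2/\delta)/2$ give
$$\|Eu^2\|_\delta\le66N\delta^2,\qquad \big\|E|u|\big\|_\delta\le34N\delta.$$
By (L1) and Lemma 1b, these bound the expected sums up to the next mark of $a_k$, from every starting state. Expanding the square and using the Markov property for the cross terms gives
$$E\Big(\sum_{t=1}^\tau|u_t|\Big)^2\le66N\delta^2+2(34N\delta)^2.$$
The variance of (10) is therefore $O(\delta^2)$. An absolute number of copies reduces it to $\delta_k^2$.

*Property (L5).* The cost of Step 1 has norm $O(\mu)$. Step 2 is reached with probability $c(x)$ and takes $O(\mu)$ expected operations. Hence $\|\operatorname{cost}(a_k)\|_\delta=O(\mu)$.

By (L1) and Lemma 1b, generating the path in (10) takes $O(\mu)$ expected operations. The sum in (10) needs at most $N$ further calls to $\hat Q_{k-1}$ in expectation. ∎

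### 1.5. Complexity

From here on, $\lambda$ denotes an absolute constant, which may increase from one statement to the next.

**Theorem 1.** *Consider optimal stopping of a simulated Markov chain with rewards in $[0,1]$ and horizon $T$. For every $0<\varepsilon<1$, there is an explicit randomized stopping rule that, from every initial state, earns an expected reward within $\varepsilon$ of the optimum and uses $O(T\varepsilon^{-\lambda})$ expected operations.*

**Proof.** By Lemmas 3 and 5, levels exist for all $k$, with
$$w_k\le G_1\sum_{d=1}^kG^{4d}w_{k-d}$$
for an absolute constant $G_1$. Put $B=(G_1+1)G^4$. Since
$$G_1\sum_{d\ge1}(G^4/B)^d=1,$$
induction gives $w_k\le B^kw_0$.

Take $k=\lceil\log_2(1/\varepsilon)\rceil$ and stop at the first mark of $a_k$. The reward guarantee is (L1). By (L5) and Lemma 1b, the expected work is $O(w_k)=O(T\varepsilon^{-\log_2B})$. ∎

We now return to a vehicle that may wait indefinitely.

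**Corollary 1.** *Suppose that waiting costs $C>0$ per transition of a simulated chain, and departure from state $x$ costs $\phi(x)\in[0,F]$. For every $0<\varepsilon<1$, there is a randomized departure rule with the following properties from every initial state.*

a. *Its expected cost is within $\varepsilon F/2$ of the optimum.*

b. *Its realized cost lies in $[0,5F/\varepsilon]$.*

c. *It uses $O((1+F/C)\varepsilon^{-\lambda})$ expected operations, counting an evaluation of $\phi$ as one.*

**Proof.** Let $T_0=\lfloor4F/(\varepsilon C)\rfloor$. Immediate departure costs at most $F$, so we need only compare with departure times $\tau$ satisfying $E\tau\le F/C$. Replacing such a time by $\min(\tau,T_0)$ raises its expected cost by at most
$$F\Pr(\tau>T_0)\le\varepsilon F/4.$$

Put $\Gamma=F+CT_0\le5F/\varepsilon$. Consider the chain of pairs $(x,t)$ with $0\le t\le T_0$, followed by $\partial$, with rewards
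$$Z(x,t)=1-\frac{Ct+\phi(x)}{\Gamma}.$$
Apply Theorem 1 with error $\varepsilon^2/20$. If the rule has not stopped by time $T_0$, depart then; this cannot lower the reward. The additional expected cost is at most $\Gamma\varepsilon^2/20\le\varepsilon F/4$, and all three claims follow. ∎

## 2. POLICY FOR THE WHOLE NETWORK

### 2.1. The Original Information Structure

Let $\bar V_i$ be the optimal expected cost from node $i$, before its environment is revealed. The dynamic programming recursion of Psaraftis and Tsitsiklis, averaged over the arrival state, reads
$$\bar V_n=0,\qquad \bar V_i=\inf_\tau E\Big[C\tau+\min_{j\in J(i)}\big(f_{ij}(X^i_\tau)+\bar V_j\big)\Big].\tag{11}$$
Here $X^i$ is the environment at $i$, started from $\Pi^i$. Let $\bar V_i(\Delta)$ be the optimal cost when every arc cost is increased by $\Delta$.

We keep their backward pass, but store one number per node. The decision between departing and waiting (their green and red) is made only for states that are actually encountered.

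**Simulation Procedure (SIM)**

*STEP 1.* **(Initialize)** Set $v_n=0$. Perform Steps 2 and 3 for $i=n-1,\dots,1$.

*STEP 2.* **(Define the departure rule)** Let $\underline v=\min_{j\in J(i)}v_j$ and
$$\phi_i(x)=\min_{j\in J(i)}(f_{ij}(x)+v_j)-\underline v.$$
Then $0\le\phi_i\le F$. Assign to node $i$ the rule of Corollary 1 for $\phi_i$.

*STEP 3.* **(Evaluate)** Run this rule $\lceil200\varepsilon^{-4}\ln(2n/\rho)\rceil$ times independently, starting from $\Pi^i$. Set $v_i$ equal to the average realized cost plus $\underline v+\varepsilon F/4$.

*STEP 4.* **(Policy)** At node $i$, wait until its rule calls for departure. Then take an arc minimizing $f_{ij}(x)+v_j$ in the current state $x$.

**Theorem 2.** *Under assumptions 1–4, let $0<\varepsilon,\rho<1$.*

a. *Procedure **SIM** uses*
$$O\big(|A|(1+F/C)\,\varepsilon^{-\lambda}\log(n/\rho)\big)$$
*expected operations, regardless of the numbers of environment states. Executing its policy takes $O(|A|(1+F/C)\varepsilon^{-\lambda})$ expected operations per trip.*

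b. *With probability at least $1-\rho$, the expected costs $\bar V_i^{\rm SIM}$ of its policy satisfy, for all $i$,*
$$\bar V_i\le\bar V_i^{\rm SIM}\le v_i\le\bar V_i(\varepsilon F).$$

c. *On that event, $\bar V_1^{\rm SIM}\le\bar V_1+(n-1)\varepsilon F$. If all arc costs are at least $f_{\min}>0$, then also $\bar V_1^{\rm SIM}\le(1+\varepsilon F/f_{\min})\bar V_1$.*

**Proof.** Evaluating $\phi_i$ takes $O(|J(i)|)$ operations. Part a follows from Corollary 1c by summing over the nodes.

For part b, condition on the numbers $v_j$ with $j>i$. Let
$$h_i=E\Big[C\tau+\min_{j\in J(i)}\big(f_{ij}(X^i_\tau)+v_j\big)\Big],$$
where $\tau$ is the departure time of the assigned rule. Let $h_i^*$ be the infimum of this expression over all departure times.

By Corollary 1b and Hoeffding's inequality, the average in Step 3 is within $\varepsilon F/4$ of its mean, except with probability at most $\rho/n$. Thus, with probability at least $1-\rho$, every node $i<n$ satisfies
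$$h_i\le v_i\le h_i+\varepsilon F/2\le h_i^*+\varepsilon F.$$

We now use backward induction. If $\bar V_j^{\rm SIM}\le v_j$ for all successors $j$ of $i$, then independence of the environments gives $\bar V_i^{\rm SIM}\le h_i\le v_i$. If $v_j\le\bar V_j(\varepsilon F)$ for all successors, then (11), with the increased arc costs, gives $h_i^*+\varepsilon F\le\bar V_i(\varepsilon F)$. This proves part b.

For part c, a route has at most $n-1$ arcs. When arc costs are at least $f_{\min}$, adding $\varepsilon F$ multiplies each by at most $1+\varepsilon F/f_{\min}$. ∎

In particular, suppose that $F/C$, $F/f_{\min}$, the relative error and the confidence are fixed. Then the work is $O(|A|\log n)$, however large $K$ may be.

### 2.2. Partial Information and Look-Ahead

Psaraftis and Tsitsiklis proposed two changes in what the vehicle observes. For both, assume that the nodes have independent, irreducible $K$-state chains in steady state, with known transition matrices.

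Under *partial information*, the vehicle sees only a known function of the state at its current node, such as a label of good or bad. It must choose an arc before learning the arc's actual cost.

Under *look-ahead*, a vehicle at $i$ sees the states at $i$ and at every node of $J(i)$. Crossing arc $(i,j)$ takes a given number $t_{ij}\ge0$ of transitions. The observed vector has $K^{1+|J(i)|}$ possible values. Call an arc $(i,j)$ a *shortcut* if another directed path leads from $i$ to $j$. A layered network, whose arcs join consecutive layers, has no shortcuts.

**Theorem 3.** *Let the network be acyclic, with arc costs in $[0,F]$ and $C>0$, and let $0<\varepsilon,\rho<1$. Consider either*

a. *partial information, or*

b. *look-ahead in a network without shortcuts, with no restriction on node degrees.*

*With probability at least $1-\rho$, one can compute a randomized policy whose expected cost is within $\varepsilon F$ of the optimum for that information structure. The expected work to compute and to execute it is polynomial in $n$, $K$, $F/C$, $1/\varepsilon$, $\log(1/\rho)$ and, in case b, $\log(2+\max t_{ij})$.*

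**Proof.** In case a, the posterior distribution of the local state, given the observations at that node, is a Markov chain with countably many reachable values. A transition is simulated in $O(K^2)$ operations by sampling the next observation and applying Bayes' rule. Replacing each arc cost by its posterior mean preserves the expected cost of every admissible policy, and this mean takes $O(K)$ operations to evaluate. Apply Theorem 2 with error $\varepsilon/n$.

In case b, suppose that the vehicle leaves $i$ for $j$. No node $l\ne j$ that is reachable from $j$ has been observed yet. Indeed, $l$ has not been visited, by acyclicity, and an arc to $l$ from a visited node would be a shortcut.

The chains at these nodes are therefore independent of the history and in steady state. The chains at nodes not reachable from $j$ have no bearing on future costs. By the Markov property, the only relevant past observation is the state $m$ of node $j$ at departure.

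Let $\bar V_{ijm}$ be the optimal remaining cost, excluding that of arc $(i,j)$. Then $\bar V_{inm}=0$, and for $j<n$,
$$\bar V_{ijm}=\inf_\tau E\Big[C\tau+\min_{l\in J(j)}\big(f_{jl}(X^j_\tau)+\bar V_{j,l,X^l_\tau}\big)\Big].\tag{12}$$
In (12), $X^j_0$ is distributed as the state reached from $m$ after $t_{ij}$ transitions, and the $X^l_0$ are independent and in steady state. One more equation of this form, with all chains in steady state, describes the origin.

There are at most $|A|K+1$ such problems, and they can be treated in decreasing order of $j$. Their initial distributions are found by solving linear systems and by repeated squaring. A transition of the observed vector is simulated in $O(nK)$ operations.

For each problem, apply Corollary 1 to the minimum in (12), using the estimates already computed. Take the cost bound $F'=3nF$ and the error $\varepsilon'=\varepsilon/(3n^2)$. Evaluate the rule as in Step 3 of **SIM**, with these parameters, with $\underline v=0$, and with $|A|K+1$ in place of $n$. Cap each estimate at $2nF$, so that $F'$ is always a valid bound.

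The induction in Theorem 2 now applies, with an increase of $\varepsilon'F'=\varepsilon F/n$ per arc. On its success event the estimates are at most $(n-1)(F+\varepsilon F/n)\le2nF$, so the caps have no effect. The total loss is at most $\varepsilon F$. ∎

## 3. CONCLUSIONS AND OPEN QUESTIONS

We have shown that near-optimal routing in an acyclic network with bounded, simulated Markovian arc costs takes work independent of the number of environment states. The work is nearly linear in the number of arcs, linear in $1+F/C$, and polynomial in $1/\varepsilon$, where $\varepsilon F$ is the permitted loss per arc. Three questions remain.

1. What is the true exponent of $1/\varepsilon$? Ours is enormous, chiefly because the tree in Lemma 4 has depth $2^{39}$. For estimating the optimal cost, the exponent cannot be below 2: when $C\ge F$, the value of a single arc is just the mean of a bounded random variable. For small $K$, the exact algorithm of Psaraftis and Tsitsiklis remains preferable.

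2. When the chains are given explicitly, as in Theorem 3, can the dependence on $F/C$ be made logarithmic?

3. What happens with look-ahead in networks that have shortcuts, or when the vehicle observes every node? Information about many future nodes can then be carried across an arc. The reduction to polynomially many stopping problems in (12) no longer applies, and we make no claim for these cases.

## REFERENCES

ANDERSEN, L., AND M. BROADIE. 2004. Primal-Dual Simulation Algorithm for Pricing Multidimensional American Options. *Mgmt. Sci.* **50**, 1222–1234.

BECK, C., A. JENTZEN, K. KLEINBERG AND T. KRUSE. 2023. Nonlinear Monte Carlo Methods With Polynomial Runtime for Bellman Equations of Discrete Time High-Dimensional Stochastic Optimal Control Problems. Preprint.

BELOMESTNY, D., M. LADKAU AND J. SCHOENMAKERS. 2015. Multilevel Simulation Based Policy Iteration for Optimal Stopping: Convergence and Complexity. *SIAM/ASA J. Uncertainty Quantification* **3**, 460–483.

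BROADIE, M., AND P. GLASSERMAN. 1997. Pricing American-Style Securities Using Simulation. *J. Econ. Dynamics and Control* **21**, 1323–1352.

CHUNG, K. L. 1973. Probabilistic Approach in Potential Theory to the Equilibrium Problem. *Ann. Inst. Fourier* **23**, 313–322.

E, W., M. HUTZENTHALER, A. JENTZEN AND T. KRUSE. 2019. On Multilevel Picard Numerical Approximations for High-Dimensional Nonlinear Parabolic Partial Differential Equations and High-Dimensional Nonlinear Backward Stochastic Differential Equations. *J. Sci. Comput.* **79**, 1534–1571.

GAST, N., B. GAUJAL AND K. KHUN. 2023. Testing Indexability and Computing Whittle and Gittins Index in Subcubic Time. arXiv:2203.05207.

GILES, M. B. 2008. Multilevel Monte Carlo Path Simulation. *Opns. Res.* **56**, 607–617.

GOLDBERG, D. A., AND Y. CHEN. 2018. Beating the Curse of Dimensionality in Options Pricing and Optimal Stopping. arXiv:1807.02227.

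GRAUR, A., A. SIDFORD AND T.-W. TU. 2026. Randomization for Faster Exact Optimization of Discounted Markov Decision Processes. arXiv:2606.05110.

KEARNS, M., Y. MANSOUR AND A. Y. NG. 2002. A Sparse Sampling Algorithm for Near-Optimal Planning in Large Markov Decision Processes. *Machine Learning* **49**, 193–208.

KOLODKO, A., AND J. SCHOENMAKERS. 2006. Iterative Construction of the Optimal Bermudan Stopping Time. *Finance and Stochastics* **10**, 27–49.

PSARAFTIS, H. N., AND J. N. TSITSIKLIS. 1993. Dynamic Shortest Paths in Acyclic Networks With Markovian Arc Costs. *Opns. Res.* **41**, 91–101.

TSITSIKLIS, J. N., AND B. VAN ROY. 1999. Optimal Stopping of Markov Processes: Hilbert Space Theory, Approximation Algorithms, and an Application to Pricing High-Dimensional Financial Derivatives. *IEEE Trans. Automatic Control* **44**, 1840–1851.

ZHOU, Z., G. WANG, J. H. BLANCHET AND P. W. GLYNN. 2023. Unbiased Optimal Stopping via the MUSE. *Stochastic Processes and Their Applications* **166**.
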